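# The Value of a Context Generator in Jointly Private Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A context generator is a source of public samples from the context distribution. Recent jointly differentially private algorithms for kernel bandits assume one. We determine what it is worth for general policy classes, including the greedy policies of a reward class, which are undefined at ties. An agent learns from $T$ users, serves $m$ more, and must protect all of them. For classes of dimension $d$ and a fixed number of actions, the minimax error without a generator is, up to logarithmic factors,
$$\min\Big\{1,\ \sqrt{\frac dT}+\frac{d\,\omega}{\varepsilon T}\Big\},\qquad \omega=\sqrt{\min\{m,1/\varepsilon\}}+\frac{\min\{m,T\}}{\varepsilon T}.$$
With a generator, $\omega$ is replaced by $1$. A generator is therefore unnecessary for a single prediction. Once $m\ge T$, its absence raises the privacy cost from $d/(\varepsilon T)$ to $d/(\varepsilon^2T)$. For ordinary threshold policies and $m=T$, the cost is $\widetilde\Theta(d/(\varepsilon^{3/2}T))$.

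## 1 Introduction

In a contextual bandit, user $t$ arrives with a context $c_t$, receives an action $x_t$ and reports a reward $y_t(x_t)$. We consider an agent that learns from $T$ i.i.d. users and must then serve $m$ further users almost as well as the best policy in a class $\Pi$. If $V^*$ is the value of that policy, the agent's error rate is
$$\mathrm{ER}=\max_{T<t\le T+m}\big(V^*-\mathbb E[y_t(x_t)]\big).$$

### 1.1 Private Bandits and Public Contexts

Joint differential privacy (JDP) requires that the actions given to other users reveal little about any one user. For kernel rewards and $m=1$, Pavlovic, Salgia and Zhao (2025a) obtained the error rate $O(\sqrt{\gamma_T/T}+\gamma_T/(\varepsilon T))$, where $\gamma_T$ is the information gain. Their estimator has low sensitivity because its covariance operator is built from generated contexts, which need no protection. Their cumulative-regret algorithm (2025b) also assumes a generator.

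A platform whose contexts are sensitive often has no such public sample. It does see $T$ private contexts, however, and JDP allows it to keep its model hidden. We ask whether these contexts can replace the generator, and whether the privacy cost then remains of order dimension$/(\varepsilon T)$.

### 1.2 Main Results

Private contexts can replace the generator for every class of finite dimension, but the cost depends on the number of users served. Theorem 4.1 gives matching upper and lower bounds. For $T\ge\varepsilon^{-3/2}$, the privacy term has four regimes.

| Users served | With a generator | Without a generator |
|---|---|---|
| $m\le 1/\varepsilon$ | $d/(\varepsilon T)$ | $d\sqrt m/(\varepsilon T)$ |
| $1/\varepsilon\le m\le\sqrt\varepsilon\,T$ | $d/(\varepsilon T)$ | $d/(\varepsilon^{3/2}T)$ |
| $\sqrt\varepsilon\,T\le m\le T$ | $d/(\varepsilon T)$ | $dm/(\varepsilon T)^2$ |
| $m\ge T$ | $d/(\varepsilon T)$ | $d/(\varepsilon^2T)$ |

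The lower bound uses contexts that are informative only through noisy comparisons with other contexts. An accurate agent must rely on these comparisons, and each user's comparisons leave a trace in later actions. The same proof shows that cumulative regret $\Omega(\min\{T,d/\varepsilon^2\})$ is unavoidable, even with noiseless rewards.

The upper bound chooses a policy on a hidden subsample of contexts and executes it through an ensemble of stable predictors. These predictors are stable only on typical data and only under deletions. An online filter converts this into worst-case privacy for both earlier users and those being served.

The hardest class consists of partial policies, but the gap does not depend on partiality. Theorem 4.2 shows that for threshold policies the exact exponent of $1/\varepsilon$ is $3/2$.

### 1.3 Related Work

**Private bandits.** Shariff and Sheffet (2018) introduced JDP for contextual bandits. For linear rewards, Chen et al. (2025) obtain an additive $1/\varepsilon$ privacy cost without public contexts. Our lower bounds show that this does not extend to general classes.

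**Private prediction.** Dwork and Feldman (2018) initiated the study of a single private prediction, and Li, Wang and Ye (2025) settled its agnostic sample complexity. Bassily, Thakkar and Thakurta (2018) and Yan (2026) answer many queries with ensembles, but do not protect the queries. Alon, Bassily and Moran (2019) study the value of public data when the model itself is released.

The closest work is that of Naor et al. (2023), who protect an unbounded stream of classification queries using a sample quadratic in the VC dimension. We treat finite streams and determine the joint dependence on $d$, $\varepsilon$ and $m$. We know of no earlier lower bound for this problem that is superlinear in $1/\varepsilon$.

**Techniques.** We build on the following ideas.

- Selection adapts the relabeling method of Beimel, Nissim and Stemmer (2015), as refined by Li, Wang and Ye (2025).
- The completion of partial policies follows Alon et al. (2021).
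- The forward and reverse martingale argument is from Aden-Ali et al. (2023).
- The filter is an online relative of the stable-subset mechanisms of Kohli and Laskowski (2023) and Linder et al. (2025). Afzali, Ashtiani and Smith (2026) study offline vector-valued evaluation.
- The main lower bound is a fingerprinting argument (Bun, Ullman and Vadhan, 2014) in score form (Cai, Wang and Zhang, 2023). Graph-based partial classes also appear in arXiv:2612.36889, where they separate online from private learning.
- The threshold lower bound starts from a Ramsey reduction as in Alon et al. (2019). It continues with a second-moment argument in the spirit of Ryll-Nardzewski's (1957) theorem on spreadable sequences.

## 2 Problem Formulation and Preliminaries

### 2.1 Policy Classes

The action set $\mathcal X$ has $K\ge2$ elements. The context set $\mathcal C$ is countable, to avoid measurability questions. A *policy* is a map $\pi:\mathcal C\to\mathcal X\cup\{*\}$, where $*$ means undefined. It is *total* if it never takes the value $*$.

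**Definition 2.1.** Let $A\subseteq\mathcal C$ be finite. A *witness* specifies two distinct actions for each $c\in A$. The class $\Pi$ *shatters* $A$ with this witness if each of the $2^{|A|}$ choices among these actions is made by some $\pi\in\Pi$. The (Natarajan) *dimension* $d$ of $\Pi$ is the largest size of a shattered set. We assume $d\ge1$.

For two actions this is the VC dimension. Any reward class induces a policy class: play the best action where it is unique, and leave the policy undefined elsewhere.

### 2.2 Joint Differential Privacy

A database consists of records $(c_t,y_t)\in\mathcal C\times[0,1]^{\mathcal X}$ for $t\le T+m$.

**Definition 2.2.** An algorithm is $(\varepsilon,\delta)$-JDP if, for any two databases that differ only in record $i$ and any event $E$,
$$\Pr[(x_t)_{t\ne i}\in E]\le e^\varepsilon\Pr[(x'_t)_{t\ne i}\in E]+\delta.$$

We use basic composition, group privacy and three standard facts.

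- **(F1)** Let $a\le1$. If two vectors are at Euclidean distance at most $a\Delta$, adding $\mathcal N(0,\sigma^2I)$ with $\sigma>\Delta\sqrt{2\log(1.25/\delta)}$ makes them $(a,\delta)$-indistinguishable (Dwork and Roth, 2014, Theorem 3.22).
- **(F2)** Let $\theta\sim\mathrm{Lap}(2)$ and $\nu_t\sim\mathrm{Lap}(4)$ be independent. Consider the first $t$ at which $r_t+\nu_t-\theta$ reaches a fixed level. If every $r_t$ changes by at most $a$, the law of this time changes by a factor of at most $e^a$ (ibid., Theorem 3.23).
- **(F3)** An $(a,\delta)$-private algorithm, run on a fraction $q$ of the records sampled without replacement, is $(\log(1+q(e^a-1)),q\delta)$-private (Balle, Barthe and Gaboardi, 2018).

### 2.3 Problem Statement

Records are i.i.d. from an unknown law, called the *instance*, with context marginal $\kappa$. In each round the agent sees $c_t$, chooses $x_t$ and then sees $y_t(x_t)$.

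**Assumption 2.3.** Some $\pi\in\Pi$ is defined $\kappa$-almost everywhere.

We let $V^*$ be the supremum of $V(\pi)=\mathbb E[y(\pi(c))]$ over such policies. This covers total classes with arbitrary rewards, and realizable reward classes whose best action is almost surely unique. A *context generator* supplies independent, unprotected draws from $\kappa$.

Throughout, $\varepsilon\in(0,1]$, $\delta\in(0,1)$ and $\ell=\log(2K(T+m)/\delta)$. The notation $\widetilde O$ hides powers of $\ell$, and $C$ denotes absolute constants.

## 3 Algorithm Description

**Algorithm 1**

1. *Learning stage.* Give each of the first $T$ users a uniformly random action.
2. *Prediction stage.* In epochs of doubling length:
   1. Sample earlier contexts into the slots of $k$ teachers.
   2. Draw a marking of the labeled slots from the weights (2).
   3. For each new user, compute $G_t$ from (4) and play the largest coordinate of $G_t+\mathcal N(0,\sigma^2I_K)$. Once the filter halts, play a fixed action instead.

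**Parameters.** Take absolute constants $\lambda$ and $C_1\ll C_2\ll C_3$, all sufficiently large. Let $N=\lfloor T/2\rfloor$, let $\omega$ be as in the abstract, and set
$$R=2\lceil C_1\ell\rceil,\quad \sigma=\frac1{C_1\sqrt\ell},\quad \rho=\frac1{C_2\ell^3},\quad \Lambda=C_3\ell^{10},\quad \eta=\frac{\varepsilon N}{K+\lambda},\quad b=\Big\lfloor\frac{\varepsilon N}{\Lambda\omega}\Big\rfloor.$$
If $b=0$, the claimed error bound is trivial and the agent plays a fixed action.

Let $D$ be the first $N$ users. An epoch that starts after $T'$ users serves the next $T'$ users, or all that remain. Call its length $m'$. Its *reservoir* consists of the $N'=T'-N$ earlier users outside $D$. It uses $k=\lfloor\varepsilon N'/(3b)\rfloor$ teachers, so that
$$k\ge\Lambda\omega/4,\qquad \varepsilon N'/4\le kb\le\varepsilon N'/3,\qquad m'\le2\omega\varepsilon N'.\tag{1}$$

**Slots and marking.** Each teacher has $b$ labeled slots and $2b$ ordered unlabeled slots. All slots are filled with reservoir contexts sampled without replacement. Each labeled slot $u$ also receives an independent uniformly random map $\chi_u:\mathcal X\to\{0,1\}$.

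A *marking* $z$ assigns a mark $z_u\in\{0,1,\bot\}$ to each labeled slot. A policy *fits* slot $u$ if $z_u=\bot$, or if $\pi(c_u)\ne*$ and $\chi_u(\pi(c_u))=z_u$. Define
$$\mathrm{sc}(\pi)=\frac1N\sum_{t\in D}\Big(Ky_t(x_t)\mathbf 1\{\pi(c_t)=x_t\}-\lambda\mathbf 1\{\pi(c_t)=*\}\Big).$$
The marking is drawn with probability proportional to
$$W(z)=\max\{e^{\eta\,\mathrm{sc}(\pi)}:\pi\in\Pi\text{ fits every labeled slot}\},\qquad\max\emptyset=0.\tag{2}$$

**Teachers.** For a finitely supported distribution $\mu$ on $\Pi$, let $\mu(c)\in\mathbb R^K$ have coordinates $\mu\{\pi:\pi(c)=x\}$. Put $\beta=1/128$. For a set $S$ of labeled slots and a list $U$ of contexts, let
$$\mathcal L(\mu)=\sum_{u\in S}\mu\{\pi\text{ does not fit }u\}+\sum_{w\in U}\Big(\mu\{\pi(w)=*\}+\beta\|\mu(w)\|^2\Big).\tag{3}$$
This is a finite-dimensional convex program. All its minimizers have the same values $\mu(w)$ for $w\in U$.

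Let $J$ be a set of deleted slots, and consider a teacher with unlabeled contexts $w_1,\dots,w_{2b}$. Let $\mu_{J,i,c}$ minimize (3) when $S$ consists of the teacher's undeleted labeled slots, and $U$ consists of $c$ and the undeleted entries among $w_1,\dots,w_i$. The teacher predicts
$$g_J(c)=\frac1b\sum_{i=b}^{2b-1}\mu_{J,i,c}(c).$$
Let $F_J(c)$ be the average of these predictions over the $k$ teachers.

**Filter.** Number the users of the epoch $1,\dots,m'$. For $|J|\le R$, define
$$v_t(J)=\rho^{-2}\max_{\substack{J',J''\supseteq J\\|J'|,|J''|\le R}}\ \sum_{s\le t}\|F_{J'}(c_s)-F_{J''}(c_s)\|^2,\qquad r_t=\min_{|J|\le R}\big(|J|+v_t(J)\big).$$
Thus $v_t(J)$ measures the instability that remains after deleting $J$. With $\mathcal J=\{J:|J|\le R/2\}$, set
$$G_t=\sum_{J\in\mathcal J}p_t(J)F_J(c_t),\qquad p_t(J)=\frac{e^{-v_t(J)}}{Z_t},\qquad Z_t=\sum_{J\in\mathcal J}e^{-v_t(J)}.\tag{4}$$
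The filter halts, before serving user $t$, if $r_t+\nu_t-\theta\ge R/4$, with the noise of (F2). If $m<1/\varepsilon$, the filter is switched off: $G_t=F_\emptyset(c_t)$ and there is no halting.

## 4 Performance Analysis

**Theorem 4.1.**

*(a) For every class of dimension $d$, Algorithm 1 run with budget $(\varepsilon/(C\ell),\delta/(C\ell))$ is $(\varepsilon,\delta)$-JDP. On every instance,*
$$\mathrm{ER}=\widetilde O\Big(\sqrt{\frac{Kd}T}+\frac{d(K+\omega)}{\varepsilon T}\Big).$$

*(b) For every $d$ there is a two-action class of dimension $d$ with the following property. If $\delta\le\varepsilon^2$, every $(\varepsilon,\delta)$-JDP algorithm has, on some instance,*
$$\mathrm{ER}=\Omega\Big(\min\Big\{1,\sqrt{\frac dT}+\frac{d\,\omega}{\varepsilon T}\Big\}\Big).$$

*(c) For algorithms with a context generator, both bounds hold with $\omega$ replaced by $1$.*

The next result concerns a class of total policies. The contexts are a default context $c_0$ and the pairs $(i,v)\in[d]\times\mathbb N$. A *threshold policy* plays $+1$ at $c_0$. At $(i,v)$ it plays $+1$ if $v>\theta_i$ and $-1$ otherwise. This class has dimension $d$.

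**Theorem 4.2.** *Let $\varepsilon$ be below an absolute constant, $\delta\le\varepsilon^2$ and $m=T\ge d\varepsilon^{-3/2}$. Without a generator, the minimax error for threshold policies is*
$$\widetilde\Theta\Big(\sqrt{\frac dT}+\frac d{\varepsilon^{3/2}T}\Big).$$

Three lemmas underlie Theorem 4.1(a). The first says that the teachers are stable on typical data.

**Lemma 4.3.** *On every instance, $v_{m'}(\emptyset)\le1$ with probability at least $1-2e^{-\ell}$.*

The second holds for arbitrary data. A slot needs only constant privacy, because it is subsampled. A served user needs privacy $\varepsilon$ directly.

**Lemma 4.4.** *Suppose the filter is on. Change either the context and mark of one slot, and set $a=1$, or the context of one served user, and set $a=\varepsilon$. Then every $r_t$ changes by at most $a$. If moreover $r_n\le R/2-1$, then $(G_t)_{t\le n}$, with the changed user's entry omitted, moves by at most $Ca\rho R\ell$ in Euclidean norm.*

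The third says that following the teachers' consensus is nearly optimal.

**Lemma 4.5.** *Suppose $3b+1\le N$ and $kb\ge\varepsilon N/8$. Consider a rule that, on every instance and except with probability $\zeta$, plays $x$ at a fresh context $c$ whenever $F_\emptyset(c)_x\ge3/4$. Its error is at most*
$$\zeta+\widetilde O\Big(\sqrt{\frac{Kd}T}+\frac db+\frac{Kd}{\varepsilon T}\Big).$$

These lemmas explain the form of $\omega$. The squared influence of a slot on all answers is about $m'/(k^2b)$, which requires $k\gtrsim m'/(\varepsilon N')$. A served user influences the filter by about $1/k^2$, which requires $k\gtrsim\varepsilon^{-1/2}$. When $k\gtrsim\sqrt m$, no filter is needed. Appendix D shows that both parts of $\omega$ are necessary.

## 5 Conclusion

A context generator reduces the worst-case privacy cost by the factor $\omega$, up to logarithms. Three limitations remain. Algorithm 1 is not computationally efficient. The bounds match only for fixed $K$. Finally, for the worst class of *total* policies and $m=T$, our results place the exponent of $1/\varepsilon$ between $3/2$ and $2$ but do not determine it.

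## Appendix A. Stability Bounds

For $X\in[0,1]$ we repeatedly use $\mathbb Ee^X\le e^{2\mathbb EX}$ and $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$.

**Proof of Lemma 4.3.** Every summand of (3) lies in $[0,1]$. Let $\mu$ minimize $\mathcal L$, and let $\mu'$ minimize it after at most $R$ summands are deleted. Then $\mathcal L(\mu')-\mathcal L(\mu)\le R$, and strong convexity gives
$$\sum_{w\in U}\|\mu'(w)-\mu(w)\|^2\le R/\beta.\tag{5}$$

Condition on $D$, the labeled slots and the marking. The unlabeled contexts remain i.i.d. Fix a teacher and a set $J$ with $|J|\le R$. We claim that, with probability at least $1-e^{-u}$,
$$\mathbb E_{c\sim\kappa}\|g_J(c)-g_\emptyset(c)\|^2\le C(R+u)/b.\tag{6}$$
This is trivial if $b<2R$, so assume otherwise. Let
$$\Delta_i(c)=\tfrac12\|\mu_{J,i,c}(c)-\mu_{\emptyset,i,c}(c)\|^2\in[0,1].$$
Let $I$ be the set of $i\in[b,2b)$ for which slot $i+1$ is undeleted. For $i\in I$, put $X_i=\Delta_i(w_{i+1})$ and $P_i=\mathbb E_c\Delta_i(c)$. Since $P_i=\mathbb E[X_i\mid w_1,\dots,w_i]$, we have $\mathbb E\exp\sum_I(P_i/2-X_i)\le1$.

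Next condition on the deleted contexts, on $w_{i+2},\dots,w_{2b}$, and on the multiset of undeleted entries among $w_1,\dots,w_{i+1}$. This determines $X_{i'}$ for all $i'>i$, and it determines both programs that define $X_i$. The entry $w_{i+1}$ is uniform on that multiset, so (5) bounds the conditional mean of $X_i$ by $R/(\beta b)$. Iterating gives $\mathbb E\exp\sum_IX_i\le e^{2R/\beta}$.

By Cauchy–Schwarz, $\mathbb E\exp\sum_IP_i/4\le e^{R/\beta}$. By Jensen's inequality, the left side of (6) is at most $(2/b)(R+\sum_IP_i)$. Markov's inequality now proves (6).

Take $u=(R+2)\ell$ and a union bound over teachers and over the at most $e^{R\ell}$ sets $J$. A set $J$ affects at most $R$ teachers. Hence $\|F_J(c)-F_\emptyset(c)\|^2$ is at most $2R^2/k^2$ and has mean at most $CR^3\ell/(k^2b)$. A Chernoff bound over the served users and another union bound over $J$ give
$$v_{m'}(\emptyset)\le\frac{CR^3\ell}{\rho^2}\Big(\frac{m'}{k^2b}+\frac1{k^2}\Big).$$
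By (1), the bracket is $O(1/\Lambda)$. The right side is therefore at most $1$ when $C_3$ is large. ∎

**Proof of Lemma 4.4.** We first show that if $J^*\in\mathcal J$ and $v_n(J^*)\le R$, then
$$\sum_{t\le n}\sum_{J\in\mathcal J}p_t(J)\|F_J(c_t)-F_{J^*}(c_t)\|^2\le C(\rho R\ell)^2.\tag{7}$$
Write $e_t(J)=\rho^{-2}\|F_J(c_t)-F_{J^*}(c_t)\|^2$. Comparing both predictions with $F_{J\cup J^*}$ gives
$$\sum_{s\le t}e_s(J)\le2v_t(J)+2R\qquad(t\le n).$$
Let $B=R+\log|\mathcal J|=O(R\ell)$. For $t\le n$, the normalizer $Z_t$ is nonincreasing and lies in $[e^{-R},|\mathcal J|]$. So $[1,n]$ splits into at most $B+1$ intervals on each of which $Z_t\ge Z_{t_0}/e$, where $t_0$ is the first time in the interval. Since $v_t(J)$ is nondecreasing,
$$\sum_{t=t_0}^ne^{-v_t(J)}e_t(J)=\int_{v_{t_0}(J)}^\infty e^{-u}\sum_{\substack{t_0\le t\le n\\v_t(J)\le u}}e_t(J)\,du\le2e^{-v_{t_0}(J)}\big(v_{t_0}(J)+1+R\big).$$
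The mean of $v_{t_0}$ under $p_{t_0}$ equals the entropy of $p_{t_0}$ minus $\log Z_{t_0}$, and so is at most $B$. Each interval therefore contributes $O(\rho^2B)$ to the left side of (7). This proves (7).

*Changing slot $i$.* For $J\ni i$, both $F_J$ and $v_t(J)$ are unchanged. Enlarging $J$ cannot increase $v_t(J)$, and $r_t\le R$ always. Adding $i$ to a minimizing set therefore shows $|r_t-r'_t|\le1$. If $r_n\le R/2-1$, it also gives $J^*\in\mathcal J$ with $i\in J^*$ and $v_n(J^*)=v'_n(J^*)\le R$. By (7) and Jensen's inequality, $G$ and $G'$ are both within $C\rho R\ell$ of $(F_{J^*}(c_t))_{t\le n}$.

*Changing a served context.* One user contributes at most $8R^2/(k\rho)^2$ to $v_t(J)$. This is at most $\varepsilon$, because $k\ge\Lambda\varepsilon^{-1/2}/4$ when the filter is on. Hence $|r_t-r'_t|\le\varepsilon$ and $|p'_t(J)-p_t(J)|\le(e^{2\varepsilon}-1)p_t(J)$. Let $J^*$ attain $r_n$. For every other user,
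$$G'_t-G_t=\sum_J\big(p'_t(J)-p_t(J)\big)\big(F_J(c_t)-F_{J^*}(c_t)\big).$$
Jensen's inequality and (7) finish the proof. ∎

## Appendix B. Privacy Constraints

Fix the exploration actions and the maps $\chi_u$, which do not depend on the data. Consider one epoch. With probability at least $1-e^{-\ell}$,
$$|\theta|+|\nu_t|\le R/16\quad\text{for all }t.\tag{8}$$

**Serving from fixed slots.** Consider either change in Lemma 4.4. By (F2), the law of the halting time changes by a factor of at most $e^a$. Under (8), every round before halting has $r_t\le R/2-1$. Given such a halting time, Lemma 4.4 and (F1) make the other users' actions $(a,\delta)$-indistinguishable, because $C_2\gg C_1$. Summing over halting times gives $(2a,2\delta)$-indistinguishability.

If the filter is off, a served user affects nobody else in the epoch. A slot moves $(G_t)_t$ by at most $\sqrt{2m}/k\le\rho$. The same conclusion therefore holds. In particular, served users have $(2\varepsilon,2\delta)$-privacy.

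**Users in $D$.** One record changes $\eta\,\mathrm{sc}(\pi)$ by at most $\varepsilon$. It therefore changes the law of the marking by a factor of at most $e^{2\varepsilon}$.

**Reservoir users.** Change the context in slot $i$. If the slot is unlabeled, the marking is unaffected. If it is labeled, then $W(z_{-i},\bot)$ does not depend on that context, and
$$W(z_{-i},\bot)\le\sum_{z_i}W(z_{-i},z_i)\le3W(z_{-i},\bot).$$
So the law of $z_{-i}$ changes by a factor of at most $9$. Given $z_{-i}$, any two contents of slot $i$ give $(2,2\delta)$-indistinguishable actions. The map from slot contexts to actions is thus $(2+\log9,2\delta)$-private. By (1) and (F3), reservoir users have $(C\varepsilon,2\delta)$-privacy.

Composition over the $O(\ell)$ epochs proves the privacy claim of Theorem 4.1(a). ∎

## Appendix C. Utility Analysis

**Proof of Lemma 4.5.** Fix $\pi^*\in\Pi$ defined almost everywhere.

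*Step 1: finite support.* Draw $Q=(T+m)^3$ independent records and sample the users from them with replacement. This changes the law of the database by at most $1/(T+m)$ in total variation. The empirical value of $\pi^*$ has mean $V(\pi^*)$. We may therefore assume that $\kappa$ is supported on at most $Q$ contexts.

*Step 2: completing the policies.* We construct a set $\bar\Pi$ of total maps on the support such that each $\pi\in\Pi$ has an extension $\bar\pi\in\bar\Pi$, and $\log|\bar\Pi|\le L:=Cd\ell^2$.

Order the support. For $\Pi'\subseteq\Pi$, let $\Phi_i(\Pi')$ count the (set, witness) pairs shattered by $\Pi'$ among the contexts after the $i$th. Then $\Phi_0(\Pi)\le(1+QK^2)^d$. Let $\Pi'_x$ be the subclass that plays $x$ at the $i$th context. For $x\ne x'$,
$$\Phi_i(\Pi'_x)+\Phi_i(\Pi'_{x'})\le\Phi_{i-1}(\Pi'),$$
because a pair shattered by both subclasses extends to a shattered pair containing the $i$th context.

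Given $\pi$, scan the support starting from $\Pi'=\Pi$. At step $i$, guess an $x$ maximizing $\Phi_i(\Pi'_x)$. If $\pi$ plays $x$ or is undefined there, write $x$. Otherwise write the action of $\pi$ and restrict $\Pi'$ to that action. Each such correction at least halves the count, which never falls below $1$. There are thus $O(d\ell)$ corrections. Their positions and values determine the resulting map $\bar\pi$, which gives the bound on $|\bar\Pi|$.

*Step 3: the selected policy.* We may assume $KL\le N$. Let $\hat\pi$ attain $W(z)$, with ties broken by a fixed rule, and let $h$ be its extension. Let $\alpha$ be the fraction of $D$ on which $\hat\pi$ is undefined, and let $\xi=\mathrm{sc}(\hat\pi)-\mathrm{sc}(\pi^*)$. We have $\mathrm{sc}(h)\ge\mathrm{sc}(\hat\pi)+\lambda\alpha$. On $\bar\Pi$, the score is an average of unbiased estimates of $V$ with range and variance at most $K$. Bernstein's inequality gives
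$$\mathbb EV(h)\ge V(\pi^*)+\mathbb E\xi+\lambda\mathbb E\alpha-C\sqrt{KL/N}.\tag{9}$$

*Step 4: the marks are informative.* For $g,g'\in\bar\Pi$, let $n_j(g,g')$ count the labeled slots of teacher $j$ with $z_u\ne\bot$ and $\chi_u(g(c_u))\ne\chi_u(g'(c_u))$. Put
$$B_j=\max_{g,g'}\big(b\,\kappa(g\ne g')/8-n_j(g,g')\big).$$
This depends on the marking only through $A=\{u:z_u\ne\bot\}$. If $A$ were an independent uniform subset, each slot would be counted with probability $\kappa(g\ne g')/4$. The $B_j$ would then be independent, with $\mathbb Ee^{B_j}\le e^{2L}$.

For every $A$, the policy $\pi^*$ fits one marking. Hence each marking has probability at most $2^{-kb}e^{\eta\xi}$. For every $A$, at most $e^L$ markings have positive weight. It follows that
$$\mathbb Ee^{-\eta\xi}\le e^L,\qquad \mathbb Ee^{\sum_jB_j-\eta\xi}\le e^{L+2kL}.$$
Set $\bar\xi=\mathbb E\xi+L/\eta$. Jensen's inequality and $\eta/(kb)\le8/\lambda$ give
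$$\bar\xi\ge0,\qquad\frac1{kb}\sum_j\mathbb EB_j\le\frac{8\bar\xi}\lambda+\frac{2L}b.\tag{10}$$

*Step 5: a comparator for each teacher.* For a list $Y$ of contexts, let
$$\mathrm{def}(g,Y)=\min_{\pi\in\Pi}\#\{w\in Y:\pi(w)\ne g(w)\}.$$
Then $\mathrm{def}(h,D)\le\alpha N$. Let $Y_j$ consist of the $3b$ contexts of teacher $j$ and the fresh context $c$. Realize $Y_j$ as a uniformly random sublist of an i.i.d. list $Y$ of length $N$.

The variables $\mathrm{def}(g,Y)$ and $\mathrm{def}(g,D)$ have the same mean. By McDiarmid's inequality, $\mathbb E\max_g|\mathrm{def}(g,Y)-\mathrm{def}(g,D)|\le C\sqrt{NL}$. Given $Y$, fix a minimizing policy for each $g$. The number of its mismatches in $Y_j$ is hypergeometric, so the exponential moment bound gives
$$\mathbb E\max_g\Big(\mathrm{def}(g,Y_j)-\frac{2(3b+1)}N\mathrm{def}(g,Y)\Big)\le L.$$
Together these yield
$$\mathbb E\,\mathrm{def}(h,Y_j)\le C\big(b\,\mathbb E\alpha+b\sqrt{L/N}+L\big).\tag{11}$$

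*Step 6: the teachers agree with $h$.* Fix a teacher $j$ and $i\in[b,2b)$. Let $U=(w_1,\dots,w_i,c)$ and $\mu=\mu_{\emptyset,i,c}$. Put $\mathcal E=\sum_{w\in U}(1-\mu(w)_{h(w)})$, and let $\mathcal L_0$ be (3) without its quadratic terms.

Compare $\mu$ with the policy attaining $\mathrm{def}(h,Y_j)$. Since $\|\mu(w)\|^2\ge1-2(1-\mu(w)_{h(w)})$, we obtain
$$\mathcal L_0(\mu)\le\mathrm{def}(h,Y_j)+2\beta\mathcal E.$$
Let $B'=\max_{g,g'}\big(\#\{w\in U:g(w)\ne g'(w)\}-4b\,\kappa(g\ne g')\big)$, so that $\mathbb EB'\le2L$. For every $\pi\in\Pi$,
$$\#\{w\in U:\pi(w)\ne h(w)\}\le\#\{w\in U:\pi(w)=*\}+32\big(n_j(\bar\pi,h)+B_j\big)+B'.$$
The policy $\pi$ fails to fit every slot counted by $n_j(\bar\pi,h)$. Averaging over $\mu$ therefore gives $\mathcal E\le32\mathcal L_0(\mu)+32B_j+B'$. Since $\beta=1/128$,
$$\mathcal E\le64\,\mathrm{def}(h,Y_j)+64B_j+2B'.$$
The list $U$ is i.i.d. and independent of $h$ and the labeled slots, and the program is symmetric in $U$. Hence $\mathbb E[1-\mu(c)_{h(c)}]\le\mathbb E\mathcal E/b$. Averaging over $i$ and $j$ and using (10) and (11),
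$$\mathbb E[1-F_\emptyset(c)_{h(c)}]\le C\big(\mathbb E\alpha+\bar\xi/\lambda+\sqrt{L/N}+L/b\big).$$

By Markov's inequality, the rule differs from $h(c)$ with probability at most $\zeta$ plus four times this bound. Combining with (9), its error is at most
$$\zeta+C\big(\sqrt{KL/N}+L/b\big)+L/\eta-(1-C/\lambda)\bar\xi-(\lambda-C)\mathbb E\alpha.$$
Here $C$ does not depend on $\lambda$, so the last two terms can be dropped when $\lambda$ is large. ∎

**Error bound in Theorem 4.1(a).** By Lemma 4.3 and (8), the filter halts with probability at most $3e^{-\ell}$. We always have $\|G_t-F_\emptyset(c_t)\|_\infty\le R/k\le1/16$. The Gaussian noise exceeds $1/16$ in some coordinate with probability at most $e^{-\ell}$. So Lemma 4.5 applies with $\zeta=4e^{-\ell}$, and $d/b=\widetilde O(d\omega/(\varepsilon T))$. Rescaling the budget affects only logarithmic factors. ∎

**Upper bound in Theorem 4.1(c).** We may assume $N\ge4$. Fill the slots from the generator, with $k=1$ and $b=\lfloor N/4\rfloor$. Draw one marking and always play the largest coordinate of $F_\emptyset(c_t)$. Other users' records enter only through the marking, which is $2\varepsilon$-private. Halve $\varepsilon$ and apply Lemma 4.5 with $\zeta=0$. ∎

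## Appendix D. Lower Bounds

The actions are $\pm1$. Each user has a label, and the reward is $1$ if the action equals the label and $0$ otherwise. We allow the algorithm to see each label after acting. Since $\delta\le\varepsilon^2$, changing one record moves the law of the other users' actions by at most $3\varepsilon$ in total variation.

**The class.** Besides a default context $c_0$, a context is a triple $(i,u,\mathbf k)$. Here $i\in[d]$ is a group, $u\in\mathbb N$ is a name, and the key $\mathbf k$ is a $\pm1$ sequence with finitely many entries $-1$. For $u<u'$, the context $(i,u,\mathbf k)$ *beats* $(i,u',\mathbf k')$ if $\mathbf k_{u'}\mathbf k'_u=1$, and is beaten by it otherwise.

Let $\Pi$ contain all policies with $\pi(c_0)=+1$ such that, within each group, every context mapped to $+1$ beats every context mapped to $-1$. Two contexts of one group cannot be shattered, while one context from each group can. So $\Pi$ has dimension $d$.

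On $d$ shattered points, every learner with $T$ labeled examples has worst-case expected excess error $\Omega(\min\{1,\sqrt{d/T}\})$ (Anthony and Bartlett, 1999, Theorem 5.2). That proof uses a fixed marginal, so it also applies with a generator. It remains to prove the privacy terms. By ignoring later users, we may assume $m\le T$.

**The random instance.** Create $Q$ individuals named $1,\dots,Q$. Each one independently has context $c_0$ and label $+1$ with probability $1-p$. Otherwise it is *active*: it has a uniform group, a hidden position $s$ uniform on $[-1,1]$, and label $\operatorname{sign}(s)$. Independently for each pair in the same group, position $s$ beats position $s'$ with probability
$$\varphi(s,s')=\begin{cases}\mathbf 1\{s>0\},&ss'<0,\\ s^2/(s^2+s'^2),&s,s'>0,\\ s'^2/(s^2+s'^2),&s,s'<0.\end{cases}$$
The first $Q$ bits of the keys are uniform subject to these outcomes, and the remaining bits are $+1$. Users are drawn uniformly from this population. Positive individuals always beat negative ones, so $V^*=1$.

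Letting $Q\to\infty$, we may assume that the users have distinct names, and we condition on these names. The users' keys are then uniform subject only to the outcomes among users. Write $j\sim t$ if users $j$ and $t$ are active and in the same group, and let $A_{tj}$ be their outcome.

**Lemma D.1.** *Fix which users are active and their groups. Let $\mathcal T$ be a set of active users, and let $n_j=\#\{t\in\mathcal T:t>j,\ t\sim j\}$. Then*
$$\sum_{t\in\mathcal T}\mathbb E[x_t\operatorname{sign}(s_t)]\le6\sum_j\big(\varepsilon\sqrt{n_j}+\delta n_j\big).$$

*Proof.* Fix $t$ and the other positions, and let $f(s)=\mathbb E[x_t\mid s_t=s]$. The action $x_t$ depends on $s_t$ only through the outcomes $A_{tj}$ with $j<t$ and $j\sim t$. So $f$ is a polynomial in the functions $\varphi(\cdot,s_j)$. These are Lipschitz, including at $0$. Integration by parts gives
$$\int_{-1}^1\operatorname{sign}(s)f(s)\,ds=\int_{-1}^1(1-|s|)f'(s)\,ds.$$
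Define $\psi_{tj}=(1-|s_t|)\,\partial_{s_t}\log\Pr(A_{tj}\mid s_t,s_j)$, which is zero when the signs differ. Then
$$\mathbb E[x_t\operatorname{sign}(s_t)]=\sum_{j<t,\ j\sim t}\mathbb E[x_t\psi_{tj}].\tag{12}$$
Given the positions, the $\psi_{tj}$ are independent and centered. For equal signs, the variance is at most $(\partial_s\varphi)^2/(\varphi(1-\varphi))=4s_j^2/(s_t^2+s_j^2)^2$. Integrating over $s_t$ gives $\mathbb E[\psi_{tj}^2\mid s_j]\le2/|s_j|$.

Fix $j$. Redraw all outcomes involving $j$, keeping the positions, and implement the new outcomes by changing only the key of $j$. The result is a neighboring database. Given the positions, it is independent of the original outcomes $A_{tj}$, because the other users' keys carry no information about them. Let $x'_t$ be the actions on this database. Summing over the $n_j$ relevant users, put
$$X=\sum_tx_t\psi_{tj},\qquad X'=\sum_tx'_t\psi_{tj},\qquad M=\sum_t|\psi_{tj}|.$$
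Then $\mathbb EX'=0$, $\mathbb E|X'|\le\mathbb E\sqrt{2n_j/|s_j|}\le3\sqrt{n_j}$ and $\mathbb EM\le3n_j$. Condition on the positions and both databases, and apply JDP to the positive and negative parts of $X$. This gives
$$\mathbb EX\le\mathbb EX'+(e^\varepsilon-1)\mathbb E|X'|+2\delta\,\mathbb EM\le6\varepsilon\sqrt{n_j}+6\delta n_j.$$
Sum over $j$ and use (12). ∎

**Proof of Theorem 4.1(b).** Let $\gamma=48^{-2}$. We treat the two parts of $\omega$ separately.

*The term $dm/(\varepsilon T)^2$.* Take $p=\min\{1,\gamma dm/(\varepsilon T)^2\}$, and let $\mathcal T$ contain all active served users. Given that $j$ is active, $n_j$ has mean at most $mp/d\le\varepsilon^{-2}$. Lemma D.1, Jensen's inequality and $\delta\le\varepsilon^2$ give
$$\mathbb E\sum_{t\in\mathcal T}x_t\operatorname{sign}(s_t)\le2Tp\cdot12\varepsilon\sqrt{mp/d}\le24\sqrt\gamma\,mp=mp/2.$$
Since $\mathbb E|\mathcal T|=mp$, the served users suffer at least $mp/4$ mistakes in expectation. So some instance has $\mathrm{ER}=\Omega(p)$. Taking $m=T$ also gives the cumulative-regret bound of Section 1.2, over $2T$ rounds.

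*The term $d\sqrt{\min\{m,1/\varepsilon\}}/(\varepsilon T)$.* Take $q=\min\{m,\lceil\gamma/\varepsilon\rceil\}$ and $p=\min\{1,\gamma d\sqrt q/(\varepsilon T)\}$. Modify the experiment so that the first $q$ served users are active and share one uniformly random group. Let $\mathcal T$ consist of these users. Lemma D.1 gives
$$\sum_{t\in\mathcal T}\mathbb E[x_t\operatorname{sign}(s_t)]\le(Tp/d+q-1)\cdot12\varepsilon\sqrt q\le24\gamma q.$$
So some $t\in\mathcal T$ has $\mathbb E[x_t\operatorname{sign}(s_t)]\le24\gamma$.

Compare this with the original experiment, conditioned on $t$ being active. The first $T$ records and record $t$ have the same joint law in both. At most $q-1\le\gamma/\varepsilon$ other records precede $t$, and replacing them changes the expectation by at most $6\gamma$. In the original experiment, user $t$ therefore receives the wrong action with probability at least $p(1-30\gamma)/2$. ∎

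**Lower bound in Theorem 4.1(c).** Let $p=\min\{1,d/(6\varepsilon T)\}$. Put mass $p/d$ on one fixed context from each group and the rest on $c_0$. Give these $d$ contexts independent uniform labels. The generator reveals nothing about the labels. Flipping one label changes on average $Tp/d$ of the first $T$ records, so it moves the law of $x_{T+1}$ by at most $1/2$ in total variation. The error is therefore at least $p/4$. ∎

## Appendix E. Threshold Policies

### E.1 Lower Bound in Theorem 4.2

The term $\sqrt{d/T}$ follows as in Appendix D. We use the same label rewards.

**Reduction to comparisons.** Color each $2T$-subset of $\mathbb N$ by a table, rounded to precision $\zeta$. The table lists the law of all actions for every assignment of the subset's values, of groups and of labels to the users. Users with context $c_0$ form group $0$ and ignore their values. By Ramsey's theorem, there is an infinite set all of whose $2T$-subsets have the same color. Let $\zeta\to0$ along a sequence on which the tables converge.

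The limit is an algorithm that uses the values only through their order. It is JDP, since any two neighboring order patterns can be realized by neighboring databases in each homogeneous set. We may run it on distinct real values. Discretizing into the homogeneous sets shows that its error on the following instance is at most the worst-case error of the original algorithm.

Let $\gamma=1/200$, $q=\lfloor\gamma/\varepsilon\rfloor$ and $\bar n=\gamma q^{3/2}$. A user belongs to each group $i\in[d]$ with probability $\bar n/(2T)$, and otherwise to group $0$. In group $i$ the value is uniform on $(i,i+1)$, and for $i\ge1$ the threshold is the midpoint.

Fix a group $i\ge1$. Condition on the records outside it, on its set of $n$ users, and on the numbers $n_+$ and $n_-$ of its labels. Its users are assigned to ranks uniformly at random. Let $\xi_j$ be the action of the user of rank $j$ if that user is served, and $0$ otherwise.

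**Nearby blocks receive similar actions.** Consider a window of $4q$ consecutive ranks with a common label. For a $2q$-subset $A$ of the window, let $\Gamma(A)$ be the expected squared difference between the averages of $\xi$ on the lower and upper halves of $A$.

Let $A'$ be another such subset. Moving the $2q$ users of the window outside $A$ makes the users in $A$ occupy the ranks $A'$, and the assignment remains uniform. Group privacy gives $\Gamma(A)\le e^{2q\varepsilon}(\Gamma(A')+8q\delta)$. Hence the largest and smallest values satisfy
$$\Gamma_{\max}\le\tfrac54\Gamma_{\min}+1/q.$$
Let $X_1,\dots,X_4$ be the averages of $\xi$ on the four consecutive blocks of length $q$. Then
$$\Big(\frac{X_1+X_2}2-\frac{X_3+X_4}2\Big)^2=\frac14\Big(\sum_{a\le2<a'}(X_a-X_{a'})^2-(X_1-X_2)^2-(X_3-X_4)^2\Big).$$
Choose $A$ by sampling $q$ ranks from each half of the window. Sampling adds variance at most $2/q$, so
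$$\Gamma_{\min}\le\Gamma_{\max}-\tfrac12\Gamma_{\min}+2/q.$$
The two inequalities give $\Gamma_{\max}\le16/q$. The expected averages of adjacent blocks therefore differ by at most $4/\sqrt q$.

**Summing over blocks.** Cut the ranks into blocks of length $q$, working outward from the threshold. Suppose first that each side has at least four blocks. The bound above then applies to all adjacent blocks on the same side.

To compare the two blocks next to the threshold, flip the labels of the $2q$ users just below it. This creates a window with a common label. No action depends on its own user's label, so each $\mathbb E\xi_j$ changes by at most $12\gamma$. All expected block averages thus lie within $24\gamma+4n/q^{3/2}$ of each other, and
$$\sum_j\mathrm{label}_j\,\mathbb E\xi_j\le|n_+-n_-|+n\big(24\gamma+4n/q^{3/2}\big)+8q.$$
If one side has fewer than four blocks, this inequality holds trivially.

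The right side has expectation at most
$$\sqrt{\bar n}+24\gamma\bar n+4(\bar n^2+\bar n)/q^{3/2}+8q,$$
which is at most $\bar n/4$ for small $\varepsilon$. The group contains $\bar n/2$ served users on average, so it causes at least $\bar n/8$ mistakes in expectation. Summing over groups gives $\mathrm{ER}\ge d\bar n/(8T)=\Omega(d/(\varepsilon^{3/2}T))$. ∎

### E.2 Upper Bound in Theorem 4.2

**Algorithm.** Keep the learning stage and the score. Sample $b=\lfloor\varepsilon N\rfloor$ reservoir contexts into slots. Draw a threshold labeling of the slots with probability proportional to the largest $e^{\eta\,\mathrm{sc}(\pi)}$ among the policies that induce it. Let $h$ be a maximizing policy.

Give each slot an independent weight $a_u\in\{0,1,\dots\}$ with law $P(j)\propto e^{-j}(1+j)^{-2}$. The convolution $P*P$ is within constant factors of $P$. The lower bound comes from the atom at $0$, and the upper bound from splitting the convolution at $j/2$.

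Let $k=\Lambda\varepsilon^{-1/2}$. Define $F(i,v)$ as $1/k$ times the total weight of the positive slots of group $i$ with value at most $v$. Play $+1$ at $c_0$. At other contexts, play $+1$ exactly when $F+\mathcal N(0,\sigma^2)\ge1/2$. Halt as in Section 3, using
$$r_t=\max_I\Big(\frac\varepsilon{16}\#\{\text{served contexts in }I\text{ up to time }t\}-\#\{\text{slots in }I\}\Big),$$
where $I$ ranges over intervals within a group.

**Privacy.** A served user affects others only through $r_t$, which changes by at most $\varepsilon$. Users in $D$ are handled as in Appendix B.

Deleting a slot changes $r_t$ by at most $1$, and it changes $F$ only if the slot is positive. For a positive slot $u$, transfer its weight to the next slot of its group at or above its value. That slot is also positive. If there is no such slot, discard the weight. The resulting weights have a law within constant factors of their law without $u$.

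The transfer changes $F$ by $a_u/k$ on an interval that contains no other slot. Except with probability $O(\delta)$, we have $a_u\le C\ell$, and at most $CR/\varepsilon$ users in that interval are served before halting. The Euclidean change is then at most $C\ell\sqrt R/\Lambda$. By (F1) and (F2), deleting a slot, and hence replacing it, is $(O(1),O(\delta))$-private.

Replacing a slot's context changes the law of the other slots' labels by a factor of at most $4$, by the argument of Appendix B. Fact (F3) now gives $(O(\varepsilon),O(\delta))$-JDP, and we rescale the budget.

**Utility.** Reduce to finite support as in Appendix C, so that there are at most $e^L$ distinct policies. The exponential weights and Bernstein's inequality give
$$\mathbb EV(h)\ge V^*-C\sqrt{L/N}-L/\eta.$$
We have $b\ge\varepsilon T/4$. Chernoff bounds over the polynomially many intervals then show that $r_m\le R/8$ with probability $1-O(1/T)$. By (8), halting has probability $O(1/T)$.

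Where $h=-1$, we have $F=0$. At a context with at least $Ck$ positive slots at or below it, $F\ge1$ except with probability $e^{-k}$. In both cases the algorithm follows $h$ with probability $1-O(1/T)$.

The remaining contexts form the disagreement set of $h$ and another threshold policy, and this set contains at most $Ckd$ slots. A Chernoff bound over pairs of policies bounds its expected mass by
$$C(kd+L)/b=\widetilde O\big(d/(\varepsilon^{3/2}T)\big).$$
Adding these errors proves the upper bound. ∎
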